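# Sharp Convergence Rates and Fast Sampling for Regularized Inverse Wishart Posteriors in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diagonal scale mixtures of inverse Wishart priors, such as the regularized inverse Wishart and Huang–Wand priors, are attractive because their Gibbs sampler updates a whole precision matrix at once. We determine the relaxation time of this sampler for every data set, sample size $n$ and dimension $p$. Up to explicit error terms, it is $p/2$ times the Poincaré constant of the posterior of the log scales. Consequently the Huang–Wand sampler has relaxation time at least of order $p^2/(n^2+p)$ on every data set, and Gaussian data attain this order. We then sample the same posterior using an $n\times n$ Wishart matrix, which replaces the factor $p$ by $n$ on every data set. With one further scalar update, this sampler mixes from an explicit starting point in $O(\log p)$ iterations of cost $O(n^2p)$. The last result holds for Gaussian data under spectral conditions, with $p$ up to exponentially large in $n$.

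## 1. INTRODUCTION

Genomic and imaging studies often measure far more variables than subjects. Gaussian graphical models describe the dependence among such variables, but Bayesian methods that search over graphs become impractical at this scale. Kundu, Baladandayuthapani and Mallick (2013) proposed to avoid the search. They fit the complete graph under the regularized inverse Wishart (RIW) prior and select edges afterwards from posterior moments.

Their case for the method is largely computational: one Gibbs iteration refreshes the whole precision matrix, and they argue that short runs suffice. The same hierarchy with other mixing distributions gives the covariance priors of O'Malley and Zaslavsky (2008) and Huang and Wand (2013). We ask how many iterations are really needed, and whether the scales can be sampled at a cost nearly linear in $p$.

The closest earlier result is due to Sarkar, Khare and Ghosh (2023), who prove geometric ergodicity for Gibbs samplers in this family. To our knowledge, no rate of the correct order in $n$ and $p$ is available. The theory of Ascolani, Lavenant and Zanella (2024), developed for probit regression by Ascolani and Zanella (2025), needs a jointly log-concave target and curvature bounds that we do not have here. When the latent variable is the parameter plus Gaussian noise, the rate is known to be governed by a Poincaré constant (Chen et al., 2022; Klartag and Ordentlich, 2025). Our first theorem is a counterpart for Wishart augmentation, where the information in the latent variable varies greatly with the state.

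In summary, we obtain: (1) a formula for the relaxation time on every data set, with the correct leading constant; (2) a polynomial slowdown on every data set when $p\gg n$; (3) a sampler for the same posterior that is faster by a factor of about $p/n$; and (4) logarithmic mixing for a simple modification of that sampler.

Section 2 describes the priors and samplers. Section 3 states the convergence rates, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. SCALE MIXTURE PRIORS FOR PRECISION MATRICES

### 2.1. The prior

Let $X$ be the $n\times p$ data matrix, with columns $x_1,\dots,x_p\in\mathbb R^n$. Its rows are modeled as independent $N(0,\Omega^{-1})$, with
$$\Omega\mid D\sim \mathrm{Wishart}_p(\nu,D^{-1}),\qquad \nu=b+p-1,\quad b>0,\qquad D=\mathrm{diag}(d_1,\dots,d_p).$$
The log scales $u_k=\log d_k$ are independent with densities $e^{-\varphi_k}$, where each $\varphi_k$ is smooth and convex. We assume that the posterior is proper, which holds for almost every $X$.

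**Choice of mixing distribution:** The prior enters our bounds through constants $a_1,a_2,a_3$ such that, for all $k$,
$$-a_1\le \varphi_k''-\varphi_k'\le a_3,\qquad \varphi_k''+\varphi_k'\ge -a_2. \tag{1}$$

| Law of $d_k$ | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| Gamma with shape $\alpha$ (Huang–Wand: $\alpha=1/2$) | $-\alpha$ | $\alpha$ | $\alpha$ |
| Inverse Gamma with shape $\alpha$ | $\alpha$ | $-\alpha$ | $\infty$ |
| RIW | $b/2+1$ | $a_\lambda/2$ | $a_\lambda/2$ |

The rate parameters are arbitrary. In the RIW prior, $d_k\mid\lambda_k$ is Inverse Gamma$(b/2+1,\lambda_k^2/2)$ and $\lambda_k$ is Gamma with shape at most $a_\lambda$. We integrate $\lambda_k$ out.

### 2.2. Connections to matrix scaling

Write $N=n+\nu$, and define
$$W=I_n+XD^{-1}X^T,\qquad B=W^{-1},\qquad H=D^{-1/2}X^TBXD^{-1/2}.$$
The Woodbury identity gives $K:=I_p-H=D^{1/2}(D+X^TX)^{-1}D^{1/2}$. Let $\partial_k=\partial/\partial u_k$ and $\partial=\sum_k\partial_k$.

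**Lemma 1:** The posterior $\pi$ of $u$ has density proportional to $e^{-V}$, where
$$V(u)=\sum_k\varphi_k(u_k)+\frac n2\sum_ku_k+\frac N2\log\det W .$$
We have $0\preceq H\preceq I$. With $\kappa_k=\varphi_k''+\frac N2(H-H^2)_{kk}\ge0$,
$$\partial_kV=\varphi_k'+\frac{n-NH_{kk}}2=\varphi_k'+\frac{NK_{kk}-\nu}2, \tag{2}$$
$$\delta^T\nabla^2V\delta=\frac N4\sum_{j,k}H_{jk}^2(\delta_j-\delta_k)^2+\sum_k\kappa_k\delta_k^2, \tag{3}$$
$$\partial V=\sum_k\varphi_k'+\frac N2\mathrm{tr}B-\frac{n(n+b-1)}2,\qquad \partial^2V=\sum_k\kappa_k=\sum_k\varphi_k''+\frac N2\mathrm{tr}(B-B^2). \tag{4}$$
In particular, $\pi$ is log-concave.

By (2), the posterior favors scales that equalize the leverages $H_{kk}$. This is a regularized form of the equation for Tyler's (1987) scatter estimator, applied to the columns of $X$. Convexity is well known for that optimization problem, and Franks and Moitra (2020) analyze it through expansion properties related to (3).

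### 2.3. Posterior computation

**The standard sampler** alternates the following steps.

*Step 1:* Draw $\Omega\sim\mathrm{Wishart}_p(N,(D+X^TX)^{-1})$.

*Step 2:* Draw the $u_k$ independently, with densities proportional to $\exp\{-\varphi_k(u)+\nu u/2-\Omega_{kk}e^u/2\}$.

These are the exact conditionals of the model. The derivation printed in Kundu et al. (2013) uses $d_k^{b/2}$ where the Wishart density has $d_k^{\nu/2}$.

**The transposed sampler** alternates the following steps.

*Step 1′:* Draw $\Phi\sim\mathrm{Wishart}_n(N,B)$.

*Step 2′:* Draw the $u_k$ independently, with densities proportional to $\exp\{-\varphi_k(u)-nu/2-x_k^T\Phi x_k\,e^{-u}/2\}$.

The normalizing factor $(\det W)^{N/2}$ in Step 1′ cancels the determinant in $e^{-V}$, so this is also a Gibbs sampler with marginal $\pi$. It rests on the transposition symmetry of the matrix $t$ distribution (Dickey, 1967; Dawid, 1981). In form, it is data augmentation for multivariate $t$ models (Liu, 1996), with variables playing the role of observations.

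**The rescaled sampler** precedes Steps 1′ and 2′ by a move in the spirit of parameter expansion (Liu and Wu, 1999).

*Step 0:* Replace $u$ by $u+s\mathbf 1$, where $s$ has density proportional to $e^{-V(u+s\mathbf 1)}$.

For $p\ge n$, an iteration of either new sampler takes $O(n^2p)$ operations and at most $p+1$ univariate log-concave draws. Posterior moments of $\Omega$ given $D$ are explicit, and Step 1 supplies a draw of $\Omega$ whenever one is wanted.

## 3. CONVERGENCE RATES

### 3.1. Arbitrary data

The standard and transposed samplers define reversible, positive operators on $L^2(\pi)$. Let $\tau_{\rm std}$ and $\tau_{\rm tr}$ be their relaxation times, that is, the reciprocals of their spectral gaps. The worst integrated autocorrelation time is $2\tau-1$. The chain of latent matrices has the same relaxation time as the chain of scales (Liu, Wong and Kong, 1994).

Let $\mathcal C$ be the Poincaré constant of $\pi$, the least number with $\mathrm{Var}_\pi f\le\mathcal C\,E_\pi|\nabla f|^2$ for all smooth $f$.

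**Theorem 1:** For every $n$, $p$ and $X$,
$$\Big(\frac\nu2-a_1-1\Big)\mathcal C\le\tau_{\rm std}\le2+\Big(\frac\nu2+a_2+1\Big)_+\mathcal C,$$
$$\Big(\frac n2-a_2-1\Big)\mathcal C\le\tau_{\rm tr}\le2+\Big(\frac n2+a_1+1\Big)_+\mathcal C .$$

**Corollary 1:** Under Gamma mixing with shape $\alpha\le n/2$,
$$|\tau_{\rm std}-(\nu/2+\alpha)\mathcal C|\le\mathcal C+2,\qquad|\tau_{\rm tr}-(n/2-\alpha)\mathcal C|\le\mathcal C+2 .$$
Under the RIW prior with any hyperparameters for $\lambda_k$, and $p\ge5$,
$$\tau_{\rm std}\ge\frac{p-5}{n+b+4}\,(\tau_{\rm tr}-2).$$

**Remark 1:** Let $v$ be the largest eigenvalue of the posterior covariance of $u$. Lemma 1 and Klartag (2023) give $v\le\mathcal C\le Cv\log(2p)$ for an absolute constant $C$.

**Remark 2:** Without (1), the proof still bounds both relaxation times by $1+N\mathcal C/2$. Log-normal mixing with log-variance $s^2$ has $\mathcal C\le s^2$, so both are then $O(n+p)$ uniformly in the data.

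The next result shows that no data set can make the standard sampler fast when $p\gg n$ and $a_1,a_3$ are bounded.

**Theorem 2:** Suppose $a_3<\infty$ and $\nu/2>a_1+1$. Put
$$\Lambda=\frac{n(n+b-1)}2+a_3p,\qquad T_0=\Big(\frac\nu2-a_1-1\Big)\frac p\Lambda .$$
For every $X$, we have $\mathcal C\ge p/\Lambda$ and $\tau_{\rm std}\ge T_0$. Moreover, there is an initial law $\mu\le4\pi$ from which the standard sampler remains at total variation distance at least $1/4$ from $\pi$ for $\lfloor T_0/512\rfloor$ iterations.

For the Huang–Wand prior with $b=2$, $T_0=p^2/(n^2+n+p)$. With $n=100$ and $p=10^4$, the relaxation time exceeds $4900$ whatever the data.

### 3.2. Gaussian data

Fix $M\ge1$, and let $C_0$ be a sufficiently large absolute constant. From now on $c$, $C$ and the constants in $\lesssim,\asymp$ depend only on $M$.

(A1) The rows of $X$ are independent $N(0,\Sigma_0)$, where $\Sigma_0\succ0$ has variances $\sigma_k^2$ and correlation matrix $R_0$. One of the following holds:

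- (I) $\lambda_{\max}(R_0)\le p/(C_0n)$;
- (II) the eigenvalues of $R_0$ lie in $[1/M,M]$, and $n/M\le p\le C_0Mn$.

(A2) $b\le M$, and for all $k$, $|\varphi_k''-\varphi_k'|\le M$ and $\varphi_k'(\log(N\sigma_k^2))\le M$.

(A3) $n\ge C\log(2p)$ for a sufficiently large $C$.

Assumption (A1) covers every $p\ge n/M$ when the eigenvalues of $R_0$ lie in $[1/M,M]$. Case (I) also allows a growing largest eigenvalue and places no bound on the smallest. Assumption (A2) holds for the RIW prior with bounded $a_\lambda$, and for vague Gamma priors, with bounded shape and rates $O(1/(N\sigma_k^2))$.

**Theorem 3:** Assume (A1)–(A3). Suppose either that the mixing is Gamma with shape at least $1/M$, or that $p\le n^2/(8M)$. With probability at least $1-Ce^{-cn}$ over $X$,
$$\tau_{\rm std}\asymp\frac{p^2}{n^2+p},\qquad\tau_{\rm tr}\asymp\frac{np}{n^2+p}.$$

Thus $\tau_{\rm std}$ is bounded when $p\asymp n$ and grows like $(p/n)^2$ until $p\asymp n^2$. Under Gamma mixing it grows like $p$ thereafter. The transposed sampler retains one slow direction, the common scale, which Step 0 removes.

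**Theorem 4:** Assume (A1)–(A3). Start the rescaled sampler at $d_k=|x_k|^2$, and let $\mu_T$ be its law after $T$ iterations. With probability at least $1-Ce^{-cn}$ over $X$,
$$\|\mu_T-\pi\|_{TV}\le Cp\,e^{-cT}+Ce^{-cn}\qquad\text{for all }T .$$

**Remark 3:** Any accuracy $\epsilon\ge2Ce^{-cn}$ is therefore reached in $O(\log(p/\epsilon))$ iterations. For $p\ge n$ this takes $O(n^2p\log(p/\epsilon))$ operations, apart from the univariate draws. Appending Step 1 gives the same accuracy for the joint posterior of $(D,\Omega)$.

## 4. DISCUSSION

The standard sampler is fast when $p$ is comparable to $n$, the range of the examples in Kundu et al. (2013), and slows down polynomially beyond it. The slowdown comes from the choice of latent matrix and from one scale direction. Both can be changed without changing the posterior.

Theorems 3 and 4 require bounded shape parameters. They do not cover the choice of $a_\lambda$ of order $n$ or $p$ used by Kundu et al., although Theorem 1 and Corollary 1 do. Theorem 4 concerns one starting point and has an exponentially small error floor. All of our results concern computation, and we make no claim about the statistical accuracy of the selected graph.

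## APPENDIX

**Proof of Lemma 1:** Integrating out $\Omega$ gives a likelihood proportional to $(\det D)^{\nu/2}\det(D+X^TX)^{-N/2}$, and $\det(D+X^TX)=\det D\det W$. Since $\partial_jW=-x_jx_j^T/d_j$,
$$\partial_j\log\det W=-H_{jj},\qquad\partial_jH_{kk}=H_{jk}^2-1\{j=k\}H_{kk}.$$
These give (2) and (3). The nonzero eigenvalues of $H$ are those of $I-B$, which gives $0\preceq H\preceq I$ and (4). ∎

**Verification of the table:** The first two rows are immediate. For RIW, $u$ is a sum of independent variables with convex potentials
$$f(y)=-ay/2+c'e^{y/2},\qquad g(y)=(b/2+1)y+e^{-y},$$
where $a\le a_\lambda$ and $c'>0$. Hence $\varphi$ is convex, and $\varphi'=E(f'\mid u)=E(g'\mid u)$ lies in $[-a/2,\,b/2+1]$. Also
$$\varphi''\le E(f''\mid u)=(\varphi'+a/2)/2\le\varphi'+a/2 .$$

**A duality lemma:** Let $e^{-U}$ be a probability density with $U$ smooth and convex. Its Poincaré constant $\mathcal C_U$ is finite. Put $L=\Delta-\nabla U\cdot\nabla$. For $\psi\in C_c^\infty$,
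$$E(L\psi)^2=E\|\nabla^2\psi\|_F^2+E[\nabla\psi^T\nabla^2U\nabla\psi],\qquad E|\nabla\psi|^2\le\mathcal C_U\,E(L\psi)^2. \tag{5}$$
The first relation is Bochner's identity. The second follows from $E|\nabla\psi|^2=-E[(\psi-E\psi)L\psi]$ and Cauchy–Schwarz. The functions $L\psi$ are dense among the mean-zero functions of $L^2$ (Cordero-Erausquin, Fradelizi and Maurey, 2004). This yields the following standard argument.

**Lemma 2:** Let $A(u)\succeq0$ satisfy $E[\nabla\psi^TA\nabla\psi]\le\Theta\,E(L\psi)^2$ for all $\psi\in C_c^\infty$. Suppose $f\in L^2$ is locally Lipschitz and $(y\cdot\nabla f(u))^2\le s(u)\,y^TA(u)y$ for all $y$. Then $\mathrm{Var}f\le\Theta\,Es$.

*Proof.* We have $(E[fL\psi])^2=(E[\nabla f\cdot\nabla\psi])^2\le\Theta\,Es\,E(L\psi)^2$. Let $L\psi\to f-Ef$. ∎

**Proof of Theorem 1:** Put $(Z,G)=(\Omega,K)$ for the standard sampler and $(Z,G)=(\Phi,H)$ for the transposed sampler. Let $\Gamma_k=NG_{kk}/2$.

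*Upper bounds.* Up to centering, the score for $u_k$ in the law of $Z$ given $u$ is $-d_k\Omega_{kk}/2$ or $x_k^T\Phi x_k/(2d_k)$, respectively. By the Wishart covariance formula, the scores have covariances $\frac N2G_{jk}^2$. Since $\sum_jG_{jk}^2\le G_{kk}$, diagonal dominance bounds this covariance matrix by $\mathrm{diag}(\Gamma_k)$. For bounded $g$ and $h(u)=E[g(Z)\mid u]$, Cauchy–Schwarz then gives
$$(y\cdot\nabla h)^2\le\mathrm{Var}(g\mid u)\sum_k\Gamma_ky_k^2. \tag{6}$$

The weights $\Gamma_k$ can be as large as $N/2$. We control them by integration by parts, a device related to the intertwinings of Arnaudon, Bonnefont and Joulin (2018). Let $m=\nu/2+a_2$ for the standard sampler and $m=n/2+a_1$ for the transposed one. By (1) and (2),
$$\Gamma_k\le m+\varphi_k''\pm\partial_kV,$$
with the sign determined by the sampler. For $F\in C_c^\infty$,
$$|E[F^2\partial_kV]|=2|E[F\,\partial_kF]|\le EF^2+E(\partial_kF)^2. \tag{7}$$
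Take $F=\partial_k\psi$ and sum over $k$. Using (5) and $\nabla^2V\succeq\mathrm{diag}(\varphi_k'')$, we obtain
$$E\sum_k\Gamma_k(\partial_k\psi)^2\le(m+1)E|\nabla\psi|^2+E\|\nabla^2\psi\|_F^2+E\sum_k\varphi_k''(\partial_k\psi)^2\le\Theta\,E(L\psi)^2,$$
where $\Theta=1+(m+1)_+\mathcal C$.

Lemma 2 and (6) give
$$\mathrm{Var}\,h\le\Theta\,E\,\mathrm{Var}(g\mid u)=\Theta(\mathrm{Var}\,g-\mathrm{Var}\,h).$$
So on mean-zero functions, the map $g\mapsto h$ has squared norm at most $\Theta/(1+\Theta)$. The transition operator is this map composed with its adjoint. Hence $\tau\le1+\Theta$. For Remark 2, use $\Gamma_k\le N/2$ and $\Theta=N\mathcal C/2$ instead.

*Lower bounds.* The potential $U$ in Step 2 satisfies $U''-U'\ge m'$ with $m'=\nu/2-a_1$. The potential in Step 2′ satisfies $U''+U'\ge m'$ with $m'=n/2-a_2$. We may assume $m'>1$.

The one-dimensional forms of (5) and (7) give $E(L\psi)^2\ge(m'-1)E\psi'^2$. By Lemma 2, each conditional law has Poincaré constant at most $1/(m'-1)$, and so does their product. Thus
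$$E\,\mathrm{Var}(f(u)\mid Z)\le\frac{E|\nabla f|^2}{m'-1}. \tag{8}$$
The left side is the Dirichlet form of the sampler. Dividing by $\mathrm{Var}f$ and taking the infimum gives $1/\tau\le1/\{(m'-1)\mathcal C\}$.

Corollary 1 follows by substituting the values in the table. ∎

**Proof of Theorem 2:** Let $\ell=\sum_ku_k$. Integration by parts along lines parallel to $\mathbf 1$, on which $V$ is convex and coercive, gives
$$E\,\partial V=0,\qquad E[\ell\,\partial V]=p,\qquad E(\partial V)^2=E\,\partial^2V .$$
By (1) and (4), $\partial^2V\le\partial V+\Lambda$. Therefore
$$E(\partial V)^2\le\Lambda,\qquad\varsigma^2:=\mathrm{Var}\,\ell\ge p^2/\Lambda. \tag{9}$$
Since $|\nabla\ell|^2=p$, we get $\mathcal C\ge p/\Lambda$, and Theorem 1 gives $\tau_{\rm std}\ge T_0$.

In stationarity, (8), the spectral theorem and the inequality $1-x^T\le T(1-x)$ give
$$E(\ell_T-\ell_0)^2\le\frac{2Tp}{\nu/2-a_1-1}\le\frac{2T\varsigma^2}{T_0}.$$
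The density of $\ell$ is log-concave, so it is at most $1/\varsigma$ (Lovász and Vempala, 2007). Its lower quartile and median are therefore at least $\varsigma/4$ apart.

Let $\mu$ be $\pi$ conditioned on $\ell$ lying below its lower quartile. Starting from $\mu$, Markov's inequality shows that $\ell_T$ exceeds the median with probability at most $128T/T_0$. This is at most $1/4$ for $T\le T_0/512$, whereas the stationary probability is $1/2$. ∎

**Preliminaries for Theorems 3 and 4:** Replacing $x_k$ by $x_k/\sigma_k$ and $d_k$ by $d_k/\sigma_k^2$, we may assume $\sigma_k=1$. In both cases of (A1), $N\asymp\nu\asymp p\gtrsim n$.

By (A2), $0\le\varphi_k''\le\varphi_k'+M$. Monotonicity of $\varphi_k'$ and Grönwall's inequality then give, for $R\ge0$,
$$|\varphi_k'(u)|+\varphi_k''(u)\le Ce^R\quad\text{whenever }u\le\log N+R. \tag{10}$$

We use two elementary facts about densities on the line.

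- **(F1)** If a density $e^{-U}$ has $U'\ge g>0$ on $[y,\infty)$, its mass beyond $y+s$ is at most $e^{-gs}$. The same holds for left tails.
- **(F2)** If two densities have a monotone ratio, their quantile functions are ordered.

Write $X_A$ for the submatrix of columns with indices in $A$.

**Lemma 3:** With probability at least $1-Ce^{-cn}$, we have $n/2\le|x_k|^2\le2n$ for all $k$, $\|X\|^2\le Cp$, and the following properties.

In case (I), for an absolute constant $\eta\in(0,1/10]$:

- (D1) for every unit vector $e$, at most $\eta p$ indices $j$ have $|e^Tx_j|<\eta/6$;
- (D2) $\|X_A\|^2\le p/8$ whenever $|A|\le3\eta p$.

In case (II), for a constant $\eta'>0$ and $r=\min(n,p)$:

- (D3) $X_A^TX_A\succeq cnI$ whenever $|A|\le\eta'p$;
- (D4) $\det(X_A^TX_A)\ge(cn)^r$ whenever $|A|=r$.

*Proof.* The column norms follow from chi-square tails and (A3). Let $\lambda=\lambda_{\max}(R_0)$ and $\xi\sim N(0,R_0)$. For any set $\mathcal T$ of unit vectors, the Chevet–Gordon inequality (Gordon, 1985) and Gaussian concentration give
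$$\sup_{y\in\mathcal T}|Xy|\le E\sup_{y\in\mathcal T}\xi^Ty+2\sqrt{\lambda n}$$
with probability at least $1-e^{-n/2}$. The expectation is at most $\sqrt p$ for the whole sphere, which bounds $\|X\|$. For $m$-sparse vectors it is at most $(mE\sum_j\xi_j^4)^{1/4}=(3mp)^{1/4}$. Choosing $\eta$ small and then $C_0$ large gives (D2).

For (D1), let $\chi$ equal $1$ on $[-\eta/6,\eta/6]$, vanish outside $[-\eta/3,\eta/3]$, and be linear in between. Put $f(e)=\sum_j\chi(e^Tx_j)$. For fixed $e$, this has mean at most $\eta p/3$ and is a $(6\sqrt{\lambda p}/\eta)$-Lipschitz function of a standard Gaussian vector. It exceeds $2\eta p/3$ with probability at most $e^{-c_1p/\lambda}\le e^{-c_1C_0n}$, where $c_1$ is absolute.

On the event $\|X\|\le2\sqrt p$, the function $f$ is $(12p/\eta)$-Lipschitz in $e$. A union bound over an $\eta^2/36$-net of the sphere, which has $e^{O(n)}$ points, proves (D1) for large $C_0$.

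For (D3), the least singular value of $X_A$ is at least $M^{-1/2}(\frac34\sqrt n-\sqrt{|A|})$ except with probability $e^{-n/32}$ (Davidson and Szarek, 2001). Take a union bound with $\eta'$ small.

For (D4), $\det(X_A^TX_A)$ is $\det(R_0)_{AA}$ times a product of independent variables $\chi^2_n,\dots,\chi^2_{n-r+1}$. We have $E(\chi_j^2)^{-1/4}\le Cj^{-1/4}$ and $n!/(n-r)!\ge(n/e)^r$. So the moment of order $-1/4$ of the determinant is at most $(C/n)^{r/4}$. Markov's inequality and a union bound over $2^p\le e^{Cr}$ sets finish the proof. ∎

Fix such an $X$, and put $h=n/N$. Call $u$ *balanced* if $|H_{kk}/h-1|\le\varepsilon$ for every $k$. In case (I), take $\varepsilon=1/2$. In case (II), $r/p-h$ equals $\nu/N$ or $n(n+b-1)/(pN)$, so it is bounded below. There we choose a constant $\varepsilon\le1/2$ such that
$$(1+\varepsilon)h\le r/p-c. \tag{11}$$

**Lemma 4:** $\pi(u\text{ is not balanced})\le2pe^{-cn}$.

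*Proof.* Condition on all coordinates except $u_k$. Let $W_{-k}=W-x_kx_k^T/d_k$ and $q=x_k^TW_{-k}^{-1}x_k\le2n$. Then $H_{kk}=q/(q+d_k)$, which equals $h$ at $u^0=\log(q\nu/n)\le\log(2N)$.

For $|u_k-u^0|\le1$, we have $-\partial_kH_{kk}=H_{kk}(1-H_{kk})\gtrsim h$. Let $s=\frac12\log(1+\varepsilon)$. By (2) and (10), $\pm\partial_kV\ge cn$ at $u^0\pm s$. Convexity and (F1) give $|u_k-u^0|\le2s$ except with probability $2e^{-cn}$. Finally, $|\log(H_{kk}/h)|\le|u_k-u^0|$. ∎

**Lemma 5:** At every balanced point, $\max_kd_k\le4N$ and $\max_kd_k\le C\min_kd_k$. In case (II), also $\min_kd_k\ge cn$.

*Proof.* Put $\beta=\|B\|\le1$. Since $d_kH_{kk}=x_k^TBx_k$, we have $d_k\le4N\beta$.

*Case (I).* Let $e$ be a top unit eigenvector of $B$. From $B^{1/2}XD^{-1}X^TB^{1/2}\preceq I$ we get $\sum_k(e^Tx_k)^2/d_k\le1/\beta$. By (D1) and Cauchy–Schwarz,
$$cp^2\le\Big(\sum_k|e^Tx_k|\Big)^2\le\frac1\beta\sum_kd_k\le\frac{2\|X\|^2\,\mathrm{tr}B}{h\beta}.$$
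Hence $\mathrm{tr}B\gtrsim n\beta$.

Let $A$ index the $\lceil2\eta p\rceil$ smallest scales, and let $d_A$ be the largest of them. By (D1), $X_AX_A^T\succeq cpI$. So
$$2h|A|d_A\ge\sum_{k\in A}x_k^TBx_k\gtrsim pn\beta,$$
which gives $d_A\gtrsim N\beta$.

Let $d_{\min}$ be the smallest scale. By (D2),
$$\|W\|\le1+\frac{\|X\|^2}{d_A}+\frac{p}{8d_{\min}} .$$
At the index attaining $d_{\min}$, we have $2h\ge H_{kk}\ge n/(2d_{\min}\|W\|)$, so $d_{\min}\|W\|\ge N/4$. Together these give $d_{\min}(1+C/\beta)\ge N/8$. Thus $d_{\min}\gtrsim N\beta$.

*Case (II).* Put $y_k=\log(4N/d_k)\ge0$. The function $\log\det W$ is convex in $u$, has partial derivatives $-H_{kk}$, and is at most $Cn$ at $D=4NI$. Therefore
$$\log\det W\le Cn+(1+\varepsilon)h\sum_ky_k .$$
Let $A$ index the $r$ largest $y_k$. By (D4),
$$\log\det W\ge\log\det(X_A^TX_A)-\sum_{k\in A}u_k\ge\frac rp\sum_ky_k-Cn .$$
By (11), $\sum_ky_k\le Cn$. Hence $d_k\ge cn$ outside a set $A'$ of at most $\eta'p$ indices.

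For $k\in A'$, let $z$ be the component of $x_k$ orthogonal to the other columns in $A'$. Then $z^TW_{-k}z\le C|z|^2$, and $|z|^2\ge cn$ by (D3). So
$$x_k^TW_{-k}^{-1}x_k\ge\frac{(z^Tx_k)^2}{z^TW_{-k}z}\gtrsim n .$$
The left side equals $d_kH_{kk}/(1-H_{kk})$, which is at most $Cd_k$ by (11). Thus $d_k\gtrsim n$ on $A'$ as well. ∎

For $1\le j,k\le p$, define $J_{kj}=H_{kj}^2/H_{kk}$. Put $J_{k0}=1-\sum_{j\ge1}J_{kj}\ge0$, so that each row of $J$ is a probability vector on $\{0,\dots,p\}$.

**Lemma 6:** Suppose $u$ is within sup-norm distance $R$ of a balanced point. The following hold, with constants depending also on $R$.

- In case (I), for each $k$, all but $p/10$ indices $j$ satisfy $H_{kj}^2\ge cn/p^2$.
- In case (II), $\|H\|\le1-c$.
- In both cases, $\sum_{j=0}^p\min(J_{kj},J_{lj})\ge\gamma$ for all $k,l$, for a constant $\gamma>0$.

*Proof.* In case (I), Lemma 5 gives $d_k\asymp\bar d$ for some $\bar d\lesssim p$. The eigenvalues of $XX^T$ are of order $p$ by Lemma 3, so those of $B$ are of order $\bar d/p$. Hence $H_{kk}\asymp n/p$ and $|Bx_k|\asymp\sqrt n\,\bar d/p$.

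Applying (D1) to $e=Bx_k/|Bx_k|$ proves the first claim. Any two rows of $J$ are then both at least $c/p$ on $0.8p$ common indices.

In case (II), $\|W\|\le C$. So $\|H\|=1-1/\|W\|\le1-c$, and $J_{k0}\ge c$ for every $k$. ∎

**Proof of Theorem 3:** By Theorems 1 and 2, it suffices to show $\mathcal C\lesssim1/\lambda_0$, where $\lambda_0=(n^2+p)/p\lesssim n$. We first show that $\nabla^2V\succeq c\lambda_0I$ outside a set of small posterior probability.

In case (II), (3) and Lemma 6 give $\nabla^2V\succeq cnI$ at every balanced point.

In case (I), fix a balanced point and write $\delta=z\mathbf 1+\delta^\perp$ with $\delta^\perp\perp\mathbf 1$. The pairs with $H_{jk}^2\ge cn/p^2$ form a graph whose complement has degrees at most $p/10$. Its Laplacian is therefore at least $0.8p$ on $\mathbf 1^\perp$. Also $\kappa_k\le Cn$ by (10). For a small constant $\theta\in(0,1]$, (3) gives
$$\delta^T\nabla^2V\delta\ge cn|\delta^\perp|^2+\theta\sum_k\kappa_k\Big\{\frac{z^2}2-(\delta_k^\perp)^2\Big\}\gtrsim n|\delta^\perp|^2+z^2\,\partial^2V .$$

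Since $d_k\le4N$ and $XX^T\succeq cpI$, we have $\|B\|\le1-c$. By (4),
$$\partial^2V\gtrsim\sum_k\varphi_k''+\frac N2\mathrm{tr}B=\partial V+\frac{n(n+b-1)}2+\sum_k(\varphi_k''-\varphi_k').$$
Under either hypothesis of the theorem, the last two terms sum to at least $c(n^2+p)$. By (9) and Chebyshev's inequality, $\partial^2V\gtrsim n^2+p$ except with probability $C/n^2$. So in both cases $\nabla^2V\succeq c\lambda_0I$ outside a set of probability at most $\epsilon_n=2pe^{-cn}+C/n^2$.

By (5), Lemma 2 applies with $A=\nabla^2V+I/\mathcal C$ and $\Theta=2$. Every 1-Lipschitz $f$ therefore satisfies
$$\mathrm{Var}f\le2E[\nabla f^TA^{-1}\nabla f]\le C/\lambda_0+2\epsilon_n\mathcal C .$$
Milman (2009) proved that the Poincaré constant of a log-concave law is at most an absolute constant times the largest variance of a 1-Lipschitz function. Thus $\mathcal C\le C/\lambda_0+C\epsilon_n\mathcal C$. By (A3), $C\epsilon_n\le1/2$, which completes the proof. ∎

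**Proof of Theorem 4:** Write $\mathrm{osc}(\delta)=\max_k\delta_k-\min_k\delta_k$. We couple the chain $u$ with a stationary copy $u^*$ and track $\rho=\mathrm{osc}(u-u^*)$. If $u^*$ starts at a balanced point, Lemmas 3 and 5 give $\rho\le R$ initially, for a constant $R$. Let $\gamma$ be the constant of Lemma 6 for this $R$, and put $\zeta=\gamma/16$. Consider an iteration that begins with $\rho\le R$.

*Step 0.* The law of the output is unchanged by adding a multiple of $\mathbf 1$ to the input. So we may assume $u^*\le u\le u^*+\rho\mathbf 1$. Since $\partial_k\partial V=\kappa_k\ge0$,
$$\partial V(u^*+s\mathbf 1)\le\partial V(u+s\mathbf 1)\le\partial V(u^*+(s+\rho)\mathbf 1).$$
By (F2), the quantile coupling of the two shifts satisfies $s^*-\rho\le s\le s^*$. The new difference $\delta=u-u^*$ has oscillation $\rho$ and satisfies $\min_k\delta_k\le0\le\max_k\delta_k$. In particular $\|\delta\|_\infty\le\rho$, and appending $\delta_0=0$ does not change the oscillation.

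By Lemma 4, the new $u^*$ is balanced except with probability $2pe^{-cn}$. We work on that event.

*Step 1′.* Consider the path $u^*+\theta\delta$, $0\le\theta\le1$, and let a dot denote $d/d\theta$. Solve $\dot Y=-\frac12B\dot WY$ with $Y(0)=B(0)^{1/2}$. Then $YY^T$ and $B$ solve the same linear equation, so they agree.

Take a single $\Phi_0\sim\mathrm{Wishart}_n(N,I)$ and put $\Phi(\theta)=Y\Phi_0Y^T$, which has law $\mathrm{Wishart}_n(N,B(\theta))$. The two endpoints give our coupling.

Let $t_k=\log(x_k^T\Phi x_k)$ and $\Psi=D^{-1/2}X^T\Phi XD^{-1/2}$. The matrix $\Psi$ is Wishart with $N$ degrees of freedom and possibly singular scale $H$. Differentiating gives
$$\dot t_k=\sum_{j\ge1}\delta_jH_{kj}\frac{\Psi_{jk}}{\Psi_{kk}} .$$
Here $\Psi_{kk}=H_{kk}Q$ with $Q\sim\chi_N^2$. By the regression property of the Wishart distribution, $\dot t_k$ given $Q$ is normal with mean $(J\delta)_k$. Since $H\preceq I$, its conditional variance is at most $\sum_j\delta_j^2H_{kj}^2/\Psi_{kk}\le\rho^2/Q$. So $\xi_k=\dot t_k-(J\delta)_k$ satisfies
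$$P(|\xi_k|>\rho y)\le2Ee^{-y^2Q/2}=2(1+y^2)^{-N/2}.$$

It follows that $E(|\xi_k|-\zeta\rho)_+\le C\rho e^{-cN}$ for every $\theta$. By Fubini's theorem and Markov's inequality, $\int_0^1|\xi_k|\,d\theta\le2\zeta\rho$ for all $k$, except with probability $Cpe^{-cN}$.

Lemma 6 holds along the whole path and gives $\mathrm{osc}(J\delta)\le(1-\gamma)\rho$. The endpoint vectors $t$ and $t^*$ therefore satisfy
$$\mathrm{osc}(t-t^*)\le(1-\gamma+4\zeta)\rho,\qquad\|t-t^*\|_\infty\le2\rho. \tag{12}$$
Moreover $e^{t_k}=(x_k^TBx_k)Q\le4nN$ at both endpoints for all $k$, except with probability $2pe^{-cN}$.

*Step 2′.* The new coordinate is $t_k+w_k$, where $w_k$ has potential
$$U_{t_k}(w)=\varphi_k(t_k+w)+nw/2+e^{-w}/2 .$$
Let $\mathcal I=[-\log n-1,\,-\log n+1]$. By (10) and (F1), both $w_k$ and $w_k^*$ lie in $\mathcal I$ except with probability $Ce^{-cn}$. Up to that failure probability, we may draw them from their laws conditioned on $\mathcal I$.

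On $\mathcal I$, both potentials have second derivative at least $n/(2e)$. By (10) and (12), their first derivatives differ by at most $C\rho$. Shifting either conditioned density to the right by $2eC\rho/n$ thus makes its ratio to the other nondecreasing. By (F2), the quantile coupling has $|w_k-w_k^*|\le C'\rho/n$.

Combining this with (12), the new oscillation is at most
$$(1-\gamma+4\zeta+2C'/n)\rho\le(1-\gamma/2)\rho .$$

*Conclusion.* By induction, after $T$ iterations $\rho\le R(1-\gamma/2)^T$, except with probability $C(T+1)pe^{-cn}$. After the next Step 0,
$$e^{-\rho}B(u^*)\preceq B(u)\preceq e^\rho B(u^*).$$
For $\rho\le1$, the Kullback–Leibler divergence between the two Wishart laws in Step 1′ is then at most $Nn\rho^2/2$. By Pinsker's inequality, the two draws can be made equal except with probability $\sqrt{Nn}\,\rho\le Cp\rho$. The chains coincide from then on.

For $T\le n$, (A3) bounds the accumulated failure probability by $Ce^{-cn}$, which proves the theorem in that range. For $T>n$, use the bound at $T=n$ and the fact that the distance to $\pi$ does not increase. ∎
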